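# FREE BOOTSTRAPPING: PLAIN RETRAINING ON SYNTHETIC DATA CAN IMPROVE THE RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a model by maximum likelihood, sampling from it, and fitting again is the standard recipe for model collapse. For Gaussian covariances, recent work shows that such a student always loses to its teacher in expectation, and that chains of rescaled students gain nothing over a single one. We show that both conclusions can reverse when the hypothesis class has a boundary, and that the gain can be polynomial. Our main setting is monotone Gaussian regression with a smooth, strictly increasing truth. A teacher trained on $n$ real observations has risk of order $n^{-2/3}$. Each student runs the teacher's own estimator on samples from its predecessor, with no real data, penalty, rescaling or filter. We prove that, up to logarithms, the best interior risk after $L\le n^{4/5}$ generations is $n^{-2/3}L^{-1/6}$. A single student therefore cannot improve the exponent, while a long chain reaches the minimax rate $n^{-4/5}$ for twice differentiable functions. We also locate the generations at which improvement begins, peaks and turns into degradation. Finally, we prove a polynomial improvement for a nonparametric generative model, the Grenander density estimator.

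## 1 Introduction

Generative models are increasingly trained on the output of earlier models. When nothing else enters this loop, sampling errors accumulate and the models degrade (Alemohammad et al., 2024; Shumailov et al., 2024). The usual remedies modify the loop by retaining real data, curating the samples, or correcting the student.

Anonymous (2026) quantified the need for correction in Gaussian covariance estimation. A maximum likelihood estimator (MLE) trained on synthetic data is always worse than its MLE teacher in expected Kullback–Leibler (KL) divergence. An inflated student wins once it has quadratically many samples. Further generations only lower the best achievable gain, which that paper calls *no free bootstrapping*. We ask whether these conclusions come from synthetic data itself or from the hypothesis class.

Let $p_*=p_{\theta_*}$ belong to a class $\{p_\theta:\theta\in\Theta\}$, and put $\theta_{-1}=\theta_*$. In the *plain chain*, $\theta_t$ is the MLE over $\Theta$ computed from $N_t$ fresh i.i.d. samples from $p_{\theta_{t-1}}$. The teacher is $\theta_0$ and the students are $\theta_1,\dots,\theta_L$.

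> **Research Question.** Can the plain chain produce a model that is substantially closer to the truth than its teacher? If so, how many generations and samples does it need?

Our contributions are as follows.

1. **Boundaries Replace Corrections.** For Gaussian means in a convex class that is not an affine subspace, a plain student with enough samples beats its teacher at each interior truth (Theorem 1).
2. **Phases of Retraining.** For monotone means, we give upper and lower bounds on the risk along the chain. They show a plateau, a polynomial improvement, and then degradation (Theorem 2).
3. **Free Bootstrapping.** Up to logarithms, reducing the risk by a factor $g$ takes $g^6$ generations and $g^{12}N_0$ synthetic samples. These amounts are necessary, and they suffice down to the minimax rate (Corollary 1).
4. **Density Estimation.** Retraining the Grenander estimator on its own samples also improves its rate of convergence (Theorem 3).

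**Relation to prior work.** Gains from repeated self-distillation are known for learners that have an explicit regularizer (Mobahi et al., 2020) or that also reuse the real labels (Pareek et al., 2024). Tuned ridge students can improve on a teacher's scaling law (Wu et al., 2026). Our learners have no tuning parameter and share one well-specified class. Given infinitely many samples, each would copy its predecessor exactly, so the gain is caused by sampling noise. We know of no earlier proof that this loop can improve a rate of convergence.

**Outline.** § 2 describes the phases of the plain chain. § 3 derives the scaling law and treats density estimation, and § 4 concludes. Further related work and all proofs are in the appendix.

## 2 Phase Transitions in Plain Retraining

Let $p_\theta=\mathcal N(\theta,I_d)$, with $\theta$ in a closed convex set $\Theta\subseteq\mathbb R^d$. Then $\mathsf{KL}(p_*\|p_\theta)=\frac12\|\theta-\theta_*\|^2$, and the plain chain is

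$$\theta_t=\Pi_\Theta\big(\theta_{t-1}+N_t^{-1/2}Z_t\big).\tag{1}$$

Here $\Pi_\Theta$ is Euclidean projection and the $Z_t$ are independent standard Gaussian vectors.

### 2.1 One plain student

Write $\Delta_{0:1}=\mathsf{KL}(p_*\|p_{\theta_1})-\mathsf{KL}(p_*\|p_{\theta_0})$. The following dichotomy is proved in § B.

**Theorem 1.** *Fix $N_0\ge1$ and a point $\theta_*$ in the relative interior of $\Theta$.*

1. ***Teacher wins.*** *If $\Theta$ is an affine subspace, then $\mathbb E[\Delta_{0:1}]=\dim\Theta/(2N_1)$.*
2. ***Student wins.*** *Otherwise $\sqrt{N_1}\,\mathbb E[\Delta_{0:1}]$ converges to a strictly negative limit as $N_1\to\infty$.*

**Remarks.** A teacher on the boundary of $\Theta$ cannot be moved outward. Sampling noise therefore produces an inward drift of order $N_1^{-1/2}$, at a cost of order $N_1^{-1}$. This gain is small. Our main result shows how far such gains accumulate.

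### 2.2 Different phases along the chain

> **Assumption 1** (True distribution). *$\theta_*(i)=f(i/d)$, where $f\in C^2[0,1]$, $0<a\le f'\le b$ and $|f''|\le b$.*

> **Hypothesis 1** (Monotone model). *$\Theta=\{\theta\in\mathbb R^d:\theta(1)\le\dots\le\theta(d)\}$.*

Every learner thus performs isotonic regression and makes no use of smoothness. Learner $t$ sees $n_t=dN_t$ scalar observations, and we write $n=n_0$. The classical regression problem is the case $N_0=1$. We measure the interior risk and the KL risk,

$$\mathcal R_L=\mathbb E\max_{d/4\le i\le 3d/4}|\theta_L(i)-\theta_*(i)|^2,\qquad \mathcal K_L=\frac1d\,\mathbb E\,\mathsf{KL}(p_*\|p_{\theta_L}).$$

> **Definition 1** (Noise and bandwidth of a chain).
> $$S=\sum_{t=0}^L n_t^{-1},\qquad h=\Big(\sum_{t=0}^L n_t^{-2/3}\Big)^{1/2}.$$

Throughout, $c$ and $C$ are positive constants depending only on $(a,b)$, and $d\ge C$. We write $X\lesssim Y$ for $X\le C(\log d)^C\,Y$. The proof of the next theorem is in § C.

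**Theorem 2** (Risk of the plain chain). *Under Assumption 1 and Hypothesis 1, let $N_0\le d^2$ and $0\le L\le d^2$.*

1. ***Lower bound for every schedule.*** *For all $N_1,\dots,N_L$ and every coordinate $i$, we have $\mathsf{Var}(\theta_L(i))\gtrsim S/h$. In particular, $\mathcal R_L\gtrsim S/h$ and $\mathcal K_L\gtrsim S/h$.*
2. ***Upper bound for constant schedules.*** *If $N_0\le N_1=\dots=N_L\le d^2/\log d$ and $h\le1$, then*

$$\mathcal R_L\lesssim \frac Sh+h^4,\qquad \mathcal K_L\lesssim\frac Sh+h^3.\tag{2}$$

**Remarks.** These are the risk bounds of a kernel smoother with bandwidth $h$ and sample size $1/S$. The term $h^3$ comes from the two ends of the interval.

The mechanism is as follows. Learner $t$ averages its data over blocks of width about $n_t^{-1/3}$. Fresh noise moves the block boundaries in each generation, so the averages compose into a diffusion and their squared widths add. One generation contributes $n_t^{-2/3}$ to $h^2$ but only $n_t^{-1}$ to $S$. Many large generations can therefore smooth a great deal while adding little noise.

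Let $\rho=N_1/N_0$. In the setting of item 2, and while $h^4\le S$, the two bounds match. Up to logarithms,

$$\frac{\mathcal K_L}{\mathcal K_0}\approx\frac{1+L/\rho}{\sqrt{1+L/\rho^{2/3}}}.$$

| Generation | $\mathcal K_L/\mathcal K_0$ | Phase |
|---|---|---|
| $L\ll\rho^{2/3}$ | $1$ | Plateau |
| $\rho^{2/3}\ll L\ll\rho$ | $\rho^{1/3}L^{-1/2}$ | Risk falls |
| $\rho\ll L\ll\rho^{4/3}$ | $\rho^{-2/3}L^{1/2}$ | Risk rises, student still wins |
| $L\gg\rho^{4/3}$ | $\rho^{-2/3}L^{1/2}$ | Teacher wins |

## 3 Free Bootstrapping

Optimizing over all sample sizes gives a scaling law in the length of the chain (proof in § D).

**Corollary 1** (Scaling law). *Under Assumption 1 and Hypothesis 1, let $N_0\le\sqrt d$ and $1\le L\le n^{4/5}$. Let $B=\sum_{t=0}^LN_t/N_0$ be the relative total budget.*

1. ***Necessary depth and budget.*** *Every schedule satisfies*
$$\min\{\mathcal R_L,\mathcal K_L\}\gtrsim n^{-2/3}\max\{L^{-1/6},B^{-1/12}\}.$$
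2. ***Sufficient depth and budget.*** *The schedule $N_1=\dots=N_L=LN_0$ has $B=1+L^2$ and*
$$\mathcal R_L\lesssim n^{-2/3}L^{-1/6}.$$
*The same bound holds for $\mathcal K_L$ if $L\le n^{1/2}$.*

*In particular, $\mathcal R_L\lesssim n^{-4/5}$ at $L=\lfloor n^{4/5}\rfloor$, and $\mathcal K_L\lesssim n^{-3/4}$ at $L=\lfloor n^{1/2}\rfloor$.*

**Remarks.** When $a<b$, no estimator has worst-case interior risk $o(n^{-4/5})$ under Assumption 1, even with access to the real data. This is the usual two-point bound (Tsybakov, 2009, § 2.5), applied to a linear function and a bump of width $n^{-1/5}$ and height $cn^{-2/5}$. The plain chain thus makes the teacher minimax optimal in the interior, up to logarithms.

Depth is essential: by item 1, no chain of bounded length improves the exponent, whatever its budget. The gain is free in the sense that it needs no further real data and no change to the learner. It does cost synthetic samples.

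**Implications for generative models.** The effect also occurs without Gaussian noise. The MLE over nondecreasing densities on $[0,1]$ is the Grenander estimator. Its squared error at an interior point is of exact order $n^{-2/3}$ (Prakasa Rao, 1969). In § E we prove that retraining improves this rate. Here $\lesssim$ hides powers of $\log n$.

**Theorem 3** (Density estimation). *Let $f$ be a probability density satisfying the bounds of Assumption 1, and put $p_{-1}=f$. Let $p_t$ be the Grenander estimator computed from $n_t$ fresh samples from $p_{t-1}$, where $n_0=n$ and $n_1=\dots=n_L=Ln$. If $1\le L\le n^{1/6}$, then for every $x_0\in[1/3,2/3]$,*

$$\mathbb E\,|p_L(x_0)-f(x_0)|^2\lesssim n^{-2/3}L^{-1/6}.$$

## 4 Conclusions

The loop that eventually causes collapse can first act as a rate-optimal smoother. The need for an explicit correction and the uselessness of long chains both depend on the hypothesis class.

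Our rate results are asymptotic, and the logarithmic factors in the upper bounds are large and not optimized. We have not shown that the boundary term $h^3$ is sharp. For densities we prove only the upper bound, and only for $L\le n^{1/6}$, which stops short of the rate $n^{-4/5}$. It remains open whether mixtures and multivariate shape constraints obey similar laws.

## A Related works

**Self-consuming loops.** Xu et al. (2025) treat parametric retraining as a random walk and compute the chance that a run improves on its teacher. Systematic stability or improvement has been obtained from real data (Bertrand et al., 2024), curation (Ferbach et al., 2024), and reversal of the self-training update (Alemohammad et al., 2026a). Alemohammad et al. (2026b) observe transient gains from plain self-training of language models. We do not claim that our mechanism explains their experiments.

**Constrained estimation.** Estimators that take boundary values are often inadmissible (Charras & van Eeden, 1991). Theorem 1 shows that resampling supplies an inward correction by itself. Mammen (1991) obtains the rate $n^{-4/5}$ by combining isotonic regression with an explicit kernel. One generation of our chain is a bootstrap replicate, and standard bootstraps of the Grenander estimator are inconsistent for inference (Kosorok, 2008; Sen et al., 2010). We use a polynomially long sequence of nested replicates as an estimator.

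**Techniques.** The martingale description of a single convex envelope is classical; see Oberman (2007) for a stochastic control version. Lemma 1 uses the piecewise constant approximation familiar from isotonic risk bounds (Bellec, 2018). Lemma 6 adapts a standard martingale hitting-time estimate (Levin & Peres, 2017, Ch. 17).

## B Proof of Theorem 1

*Proof.* Restricting to the affine hull, assume that $\Theta$ contains a ball of radius $\varepsilon>0$ around $\theta_*$. If $\Theta$ is the whole space, item 1 follows from (1).

Otherwise, let $\mathcal T$ be the closed tangent cone of $\Theta$ at $\theta_0$, and let $\mathcal T^\circ$ be its polar. The vector $v=\sqrt{N_1}(\theta_1-\theta_0)$ satisfies $\|v\|\le\|Z_1\|$ and converges to $\Pi_{\mathcal T}Z_1$ (Zarantonello, 1971). Also,

$$\sqrt{N_1}\,\Delta_{0:1}=-\langle v,\theta_*-\theta_0\rangle+\|v\|^2/(2\sqrt{N_1}).$$

By dominated convergence and Moreau's identity $Z_1=\Pi_{\mathcal T}Z_1+\Pi_{\mathcal T^\circ}Z_1$, the expectation converges to

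$$\mathbb E\langle\Pi_{\mathcal T^\circ}Z_1,\theta_*-\theta_0\rangle\le-\varepsilon\,\mathbb E\|\Pi_{\mathcal T^\circ}Z_1\|.$$

The inequality holds because $\langle\nu,\theta_*+\varepsilon\nu/\|\nu\|-\theta_0\rangle\le0$ for every nonzero $\nu\in\mathcal T^\circ$. The real sample mean lies outside $\Theta$ with positive probability. On that event $\mathcal T^\circ\ne\{0\}$, so $\Pi_{\mathcal T^\circ}Z_1\neq0$ with conditional probability at least $1/2$. □

## C Proof of Theorem 2

We represent the chain by a random walk that runs backward through the generations. An upper bound on its range gives the risk lower bound and controls the bias. A lower bound on its spread then controls the variance.

### C.1 Preliminaries

Write $\lambda=\log d$. "With high probability" (w.h.p.) means with probability at least $1-Cd^{-100}$. Let $\Pi$ be the projection onto nondecreasing vectors, and put $\bar v(x)=\sum_{i\le x}v(i)$ for $x\in\{0,\dots,d\}$. We use four standard facts, in which $Z$ is a standard Gaussian vector.

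- **(F1)** $\overline{\Pi v}$ is the greatest convex minorant of $\bar v$. The map $\Pi$ preserves coordinatewise order and commutes with adding constants, so it is 1-Lipschitz in $\ell_\infty$ as well as in $\ell_2$ (Robertson et al., 1988).
- **(F2)** In dimension $k$, $\mathbb E\|\Pi Z\|^2=\sum_{j\le k}1/j$ (Amelunxen et al., 2014).
- **(F3)** If $X$ is $\tau$-Lipschitz, then $\mathbb P(|X(Z)-\mathbb EX(Z)|>u)\le2e^{-u^2/(2\tau^2)}$.
- **(F4)** For Lipschitz functions $X_1,\dots,X_q$ of $Z$,
$$\mathbb E\max_j|X_j-\mathbb EX_j|^2\le C\log(2q)\,\mathbb E\max_j\|\nabla X_j\|^2.$$
This follows by taking $\Phi=\|\cdot\|_\infty^2$ in Pisier's (1986) inequality $\mathbb E\Phi(X-\mathbb EX)\le\mathbb E\Phi(\frac\pi2\nabla X(Z)Z')$, where $\Phi$ is convex and $Z'$ is an independent copy of $Z$.

**Rescaling.** Throughout § C, multiply all vectors by $d$. The chain becomes $\theta_t=\Pi(\theta_{t-1}+\sigma_tZ_t)$ with $\sigma_t=d/\sqrt{N_t}$. It starts from $\mu=d\theta_*$, whose increments lie in $[a,b]$. Put

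$$H_{s,t}^2=\sum_{u=s}^t\sigma_u^{4/3},\qquad H=H_{0,L}=dh\ge1,\qquad \Sigma_t=\sum_{u=0}^t\sigma_u^2.$$

Then $\Sigma_L=d^3S$ and $\sum_{u=s}^t\sigma_u^2\le H_{s,t}^3$.

**Kernels.** The *blocks* of $\theta_t$ are its maximal constant stretches. Let $A_t$ be the matrix that averages over them. By (F1), $\Pi$ is locally linear at any input whose partial sums have no three collinear points. Hence $A_t$ is almost surely the Jacobian of step $t$, and

$$\frac{\partial\theta_t}{\partial Z_s}=\sigma_sK_{t,s},\qquad K_{t,s}=A_tA_{t-1}\cdots A_s.\tag{3}$$

Each $K_{t,s}$ is doubly stochastic.

**Walks.** Put $F_t=\bar\theta_t$ and $W_t=\sigma_t\bar Z_t$. A *walk on $[s,t]$ from $x$* is a martingale $x=M_{t+1},M_t,\dots,M_s$ with values in $\{0,\dots,d\}$. Its law may depend on the noise. The symbols $\mathbf P,\mathbf E$ refer to the walk with the noise held fixed. Define $V=\mathbf E(M_s-x)^2$ and

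$$\mathsf{Gain}=\sum_{u=s}^t\big(W_u(x)-\mathbf EW_u(M_u)\big),\qquad \mathsf{Cost}=\mathbf EF_{s-1}(M_s)-F_{s-1}(x)\ge0.$$

If convex functions satisfy $\Psi_u\le\Psi_{u-1}+W_u$, then Jensen's inequality gives, for every walk,

$$\Psi_t(x)\le\mathbf E\Big[\Psi_{s-1}(M_s)+\sum_{u=s}^tW_u(M_u)\Big].\tag{4}$$

The *knots* of $F_u$ are $0$, $d$ and the points where its slope changes. In the *dual walk*, $M_u=M_{u+1}$ if $M_{u+1}$ is a knot of $F_u$. Otherwise $M_u$ is one of the two enclosing knots, chosen to preserve the mean. Now $F_u$ is affine between knots and equals $F_{u-1}+W_u$ at knots. So the dual walk gives equality in (4) for $\Psi=F$, and it attains the maximum in

$$F_t(x)=F_{s-1}(x)+\sum_{u=s}^tW_u(x)-\max_{\text{walks}}(\mathsf{Gain}-\mathsf{Cost}).\tag{5}$$

Comparison with the constant walk shows that the dual walk has $\mathsf{Cost}\le\mathsf{Gain}$.

Its transition matrix $Q_u$ interpolates linearly between knots, so $Q_u\bar v=\overline{A_uv}$. Iterating this identity on a coordinate vector gives, for the dual walk on $[s,t]$ from $x$,

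$$\mathbf P_x(M_s\ge j)=\sum_{i\le x}K_{t,s}(i,j).\tag{6}$$

In particular, the left side is nondecreasing in $x$. Finally, the second differences of $\bar\mu$ lie in $[a,b]$, so every walk satisfies

$$\tfrac a2V\le\mathbf E\bar\mu(M_s)-\bar\mu(x)\le\tfrac b2V.\tag{7}$$

### C.2 Locality, the lower bound and the bias

**Lemma 1** (Chain started from zero). *On any interval of coordinates, let $\eta_{s-1}=0$ and $\eta_u=\Pi(\eta_{u-1}+\sigma_uZ_u)$. Then $\mathbb E\|\eta_t\|^2\le C\lambda^3H_{s,t}^3$.*

*Proof.* Fix a nondecreasing $\eta$ of length $k\le d$, and fix $\sigma>0$. Monotonicity gives

$$|\eta(i)|^2\le\|\eta\|^2/\min(i,k+1-i).\tag{8}$$

Partition the coordinates dyadically from both ends into $O(\lambda)$ intervals $I$ on which $|\eta|\le\|\eta\|/\sqrt{|I|}$. On each, cut this range of values into $q$ equal parts. We obtain a vector $z$ that is constant on each of at most $C\lambda q$ intervals and has $\|z-\eta\|^2\le C\lambda\|\eta\|^2/q^2$.

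Let $\mathcal C$ be the cone of vectors that are nondecreasing on each of these intervals. For nondecreasing $y$, we have $y-z\in\mathcal C$ and $\|y-\eta\|^2\ge\frac12\|y-z\|^2-\|z-\eta\|^2$. Therefore

$$\begin{aligned}\|\Pi(\eta+\sigma Z)\|^2-\|\eta\|^2&=\max_{y\text{ nondecreasing}}\big(2\sigma\langle Z,y\rangle-\|y-\eta\|^2\big)\\&\le2\sigma\langle Z,z\rangle+\|z-\eta\|^2+2\sigma^2\|\Pi_{\mathcal C}Z\|^2.\end{aligned}$$

Take $q=\lfloor(\|\eta\|/\sigma)^{2/3}\rfloor+1$. By (F2), the expectation of the right side is at most $C\lambda^2(\sigma^2+\sigma^{4/3}\|\eta\|^{2/3})$. Summing over generations and using Jensen's inequality, $U=\max_{u\le t}\mathbb E\|\eta_u\|^2$ satisfies $U\le C\lambda^2(H_{s,t}^3+H_{s,t}^2U^{1/3})$. The claim follows. □

**Lemma 2** (No walk gains much). *W.h.p., for all $0\le s\le t\le L$, every walk on $[s,t]$ satisfies*

$$\mathsf{Gain}\le C\lambda^{3/2}H_{s,t}^{3/2}(1+V)^{1/4}.$$

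*Proof.* The norm in Lemma 1 is $H_{s,t}^{3/2}$-Lipschitz in the noise. Apply (F3) and a union bound over the $O(d^6)$ choices of $s$, $t$ and a coordinate interval $(p,q]$. W.h.p., all of them satisfy

$$\|\eta_t\|\le C\lambda^{3/2}H_{s,t}^{3/2},\qquad\Big|\sum_{u=s}^t(W_u(q)-W_u(p))\Big|\le C\sqrt{\lambda(q-p)}\,H_{s,t}^{3/2}.\tag{9}$$

Fix $s\le t$ and an integer $w\ge1$. For $s-1\le u\le t$, put $\Omega_u=\sum_{k=s}^uW_k$. For each center $z\in\{0,\dots,d\}$, write $[p,q]=[z-w,z+w]\cap[0,d]$. Run the chain of Lemma 1 on $(p,q]$ and define

$$F_u^z(y)=\Omega_u(p)+\sum_{p<i\le y}\eta_u(i),\qquad p\le y\le q.$$

These functions are convex, with $F^z_{s-1}=0$ and $F^z_u\le F^z_{u-1}+W_u$. With (9) and Cauchy–Schwarz, this gives

$$\Omega_u-\Gamma\le F_u^z\le\Omega_u,\qquad\Gamma=C\lambda^{3/2}H_{s,t}^{3/2}\sqrt w.$$

Put $\kappa=2\Gamma/w^2$ and glue the windows together:

$$\Psi_u(y)=\max_{z:\,|z-y|\le w}\big\{F_u^z(y)+\kappa y^2-\kappa(y-z)^2\big\}.$$

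The choice $z=y$ gives at least $\Omega_u(y)+\kappa y^2-\Gamma$. A choice with $|z-y|=w$ gives at most $\Omega_u(y)+\kappa y^2-2\Gamma$. So for $0<y<d$, the maximizing function is also defined at $y\pm1$. It is convex, lies below $\Psi_u$, and touches it at $y$. Hence $\Psi_u$ is convex.

Moreover, $\Psi_u\le\Psi_{u-1}+W_u$ and $\Psi_{s-1}(y)=\kappa y^2$. Now (4) gives $\mathsf{Gain}\le\Gamma+\kappa V$. Choose $w=\lceil\sqrt{1+V}\rceil$. □

**Lemma 3** (Locality). *There is an integer $D\in[3H,C\lambda^2H]$ such that the following holds on the event of Lemma 2, for every starting vector with increments at least $a$. All blocks have length at most $D$. Every dual walk reaches distance $D$ from its start with probability at most $d^{-100}$. Finally, $K_{t,s}(i,j)\le d^{-100}$ whenever $|i-j|>D$.*

*Proof.* A dual walk on $[0,t]$ has $\frac a2V\le\mathsf{Cost}\le\mathsf{Gain}$. Lemma 2 then gives $V\le v^2$, where $v=C\lambda H$. From the midpoint of a block of length $k$, the first step alone has variance $\lfloor k^2/4\rfloor$. So all blocks, and hence all jumps, have length at most $3v$.

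From any point and generation, Kolmogorov's inequality shows that the walk ever moves by $2v$ with probability at most $1/4$. When it first does so, it has moved at most $5v$. By the strong Markov property, it reaches distance $5vk$ with probability at most $4^{-k}$. Take $k=\lceil100\lambda\rceil$ and $D=\lceil5vk\rceil$.

The last claim follows from (6), which bounds $K_{t,s}(i,j)$ by both $\mathbf P_i(M_s\ge j)$ and $\mathbf P_{i-1}(M_s<j)$. □

*Proof of Theorem 2, item 1.* Gaussian integration by parts and (3) give $\mathbb E[\theta_L(i)Z_s(j)]=\sigma_s\mathbb EK_{L,s}(i,j)$. By Lemma 3, the probability vector $\mathbb EK_{L,s}(i,\cdot)$ puts mass at least $1/2$ on at most $2D+1$ coordinates. Bessel's inequality and Cauchy–Schwarz yield

$$\mathsf{Var}(\theta_L(i))\ge\sum_{s=0}^L\sigma_s^2\sum_j\big(\mathbb EK_{L,s}(i,j)\big)^2\ge\frac{\Sigma_L}{4(2D+1)}\ge\frac{c\,d^2S}{\lambda^2h}.$$

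Divide by $d^2$ to undo the rescaling. □

We will need a crude bound. Put $\zeta=\sum_{u=0}^L\sigma_u\|Z_u\|_\infty$. By (F1), the chain stays within $\zeta$ of any nondecreasing starting vector in sup norm. Since $\sigma_u\le d$ and $L\le d^2$, we have $\mathbb E\zeta^2\le d^8$, and $\zeta\le d^4$ w.h.p.

**Lemma 4** (Bias). *If $D<i\le d-D$ and $t\le L$, then $|\mathbb E\theta_t(i)-\mu(i)|\le CD^2/d$.*

*Proof.* Compare $\mu$ with the starting vector

$$\nu(j)=\mu(i)+f'(i/d)(j-i)+d^5\operatorname{sgn}(j-i)\,\mathbf 1\{|j-i|>D\}.$$

On the window $|j-i|\le D$ we have $|\nu-\mu|\le bD^2/(2d)$. Elsewhere $|\nu-\mu|\le2d^5$. As a function of the starting vector, $\mathbb E\theta_t(i)$ is a Gaussian smoothing of a Lipschitz function, with gradient $\mathbb EK_{t,0}(i,\cdot)$. Lemma 3 applies along the whole segment from $\mu$ to $\nu$. So replacing $\mu$ by $\nu$ changes $\mathbb E\theta_t(i)$ by at most $CD^2/d$.

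Now start from $\nu$, and run separate chains on the window and on each side of it. If $\zeta\le d^4$, their concatenation remains nondecreasing, so it equals the full chain. On the window, the reflection $y\mapsto2\mu(i)-y(2i-\cdot)$ fixes $\nu$, commutes with $\Pi$, and preserves the law of the noise. The window chain therefore has mean $\mu(i)$ at $i$. The remaining event contributes at most $2\mathbb E[\zeta\mathbf 1\{\zeta>d^4\}]\le1/d$. □

### C.3 The dual walk spreads

From now on, assume the hypotheses of item 2, with $N_1=N_0$ if $L=0$. Put $\ell_0=\sigma_0^{2/3}$ and $\ell=\sigma_1^{2/3}$. Then $\ell_0\ge\ell\ge\lambda^{1/3}$, and $H_{s,t}=\ell\sqrt{t-s+1}$ for $s\ge1$. Fix $\varepsilon\in(0,1)$ with $b\varepsilon^2/2+\varepsilon\le\sqrt\varepsilon/48$.

**Lemma 5** (Some walk gains enough). *W.h.p., the following holds whenever $1\le s\le t\le L$, $t-s+1\ge\lambda^8$ and $H_{s,t}\le x\le d-H_{s,t}$. Some walk on $[s,t]$ from $x$ stays within $\varepsilon H_{s,t}$ of $x$ and has $\mathsf{Gain}\ge\sqrt\varepsilon H_{s,t}^2/24$.*

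*Proof.* Put $T=t-s+1$, $\omega=H_{s,t}$ and $k=\lfloor\varepsilon\ell/3\rfloor\ge\varepsilon\ell/6$. Consider the following walk. At generation $u$ and position $y$, it makes a fair jump of size $\pm k$ if

$$W_u(y)-\tfrac12\big(W_u(y-k)+W_u(y+k)\big)>0,$$

and otherwise it stays put. Freeze it once it reaches distance $2k\sqrt T$ from $x$. It remains within $3k\sqrt T\le\varepsilon\omega$ of $x$. By Kolmogorov's inequality, it freezes with probability at most $1/4$.

The position $M_{u+1}$ is independent of $W_u$, and the displayed variable is $\mathcal N(0,\sigma_1^2k/2)$. Hence

$$\mathbb E\,\mathsf{Gain}\ge\frac34\,T\,\frac{\sigma_1\sqrt k}{2\sqrt\pi}\ge\frac{\sqrt\varepsilon\,\omega^2}{12}.$$

For each fixed law of a walk confined within $\varepsilon\omega$ of $x$, the gain is linear in the noise, with variance at most $T\sigma_1^2\varepsilon\omega=\varepsilon\omega^4/\sqrt T$. Apply (F3) to the maximum over these laws. It falls below $\sqrt\varepsilon\omega^2/24$ with probability at most $2e^{-c\sqrt T}\le2e^{-c\lambda^4}$. A union bound finishes the proof. □

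Let $\mathcal G$ be the event that $\zeta\le d^4$ and that the conclusions of Lemmas 2 and 5 hold.

**Lemma 6** (Kernel bound). *Work on $\mathcal G$. Let $1\le s\le t\le L$, let $4D\le x\le d-4D$, and let $1\le r\le D$ be an integer. Suppose that $\alpha\ge\max(r,\ell)$ and*

$$|\theta_u(i)-\mu(i)|\le\alpha\qquad\text{for } s-1\le u\le t\text{ and }|i-x|\le4D.$$

*Then for every $j$,*

$$\sum_{x<i\le x+r}K_{t,s}(i,j)\le C\lambda^{14}\alpha/H_{s,t}.$$

*Proof.* Put $T=\lceil\lambda^8\alpha^2/\ell^2\rceil$ and $\omega=\ell\sqrt T\in[\lambda^4\alpha,2\lambda^4\alpha]$. The sum is at most 1, so we may assume $\omega\le H_{s,t}$. Then $\omega\le D$, and $J=\lfloor(t-s+1)/T\rfloor\ge H_{s,t}^2/(2\omega^2)$.

*Step 1 (variance from above).* Consider a dual walk over at most $T$ generations in $[s,t]$, started within $3D$ of $x$. It leaves $[x-4D,x+4D]$ with probability at most $d^{-100}$. The functions $F_u-\bar\mu$ are $\alpha$-Lipschitz on that interval and bounded by $d^5$ everywhere. By (7) and Lemma 2,

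$$\tfrac a2V-\alpha\sqrt V-1\le\mathsf{Cost}\le\mathsf{Gain}\le C\lambda^{3/2}\omega^{3/2}(1+V)^{1/4}.$$

Thus $V\le v^2$, where now $v=C\lambda\omega$. A block that meets $[x-2D,x+2D]$ has its midpoint within $3D$ of $x$. As in Lemma 3, its length is at most $3v$.

*Step 2 (variance from below).* Suppose this walk covers exactly $T$ generations. The walk of Lemma 5 from the same point has cost at most $b\varepsilon^2\omega^2/2+\alpha\varepsilon\omega\le\sqrt\varepsilon\omega^2/48$. Since the dual walk is optimal in (5), it has

$$\mathsf{Gain}\ge\mathsf{Gain}-\mathsf{Cost}\ge\sqrt\varepsilon\,\omega^2/48.$$

Lemma 2 forces $1+V\ge c\lambda^{-6}\omega^2\ge c\lambda^2\alpha^2$. Hence $V\ge\alpha^2$.

*Step 3 (coupling).* Run independent dual walks on $[s,t]$ from $x+r$ and from $x$. Their difference $Y_k$ after $k$ steps is a martingale with $Y_0=r<v$. Let $\tau$ be the first step at which one of the following occurs:

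- $Y_k\le0$;
- $Y_k\ge v\sqrt J$;
- one of the walks leaves $[x-2D,x+2D]$;
- $k=JT$.

The probability of ending at or above $j$ is nondecreasing in the current position. So (6) and the strong Markov property bound the sum in the lemma by $\mathbf P(Y_\tau>0)$.

By Step 1, $-6v\le Y_\tau\le7v\sqrt J$. Since $\mathbf EY_\tau=r$, we get $\mathbf E|Y_\tau|\le13v$. Consequently

$$\mathbf P(Y_\tau\ge v\sqrt J)\le13/\sqrt J,\qquad\mathbf EY_\tau^2\le91v^2\sqrt J.$$

Let $\tau'=T\lceil\tau/T\rceil$. Both walks are within $3D$ of $x$ at step $\tau$, so Step 1 gives $\mathbf EY_{\tau'}^2\le\mathbf EY_\tau^2+2v^2$. Orthogonality of increments and Step 2 give

$$\mathbf EY_{\tau'}^2\ge\sum_{p=0}^{J-1}\mathbf E\big[\mathbf 1\{\tau>pT\}(Y_{(p+1)T}-Y_{pT})^2\big]\ge J\alpha^2\,\mathbf P(\tau=JT).$$

Finally, a walk leaves $[x-2D,x+2D]$ with probability at most $2d^{-100}\le J^{-1/2}$. Altogether,

$$\mathbf P(Y_\tau>0)\le C(v/\alpha)^2J^{-1/2}\le C\lambda^{14}\alpha/H_{s,t}.\qquad\square$$

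### C.4 The upper bound

Lemma 6 bounds the kernel in terms of the error, and (F4) bounds the error in terms of the kernel. The second bound involves a square root, so the two can be iterated.

*Proof of Theorem 2, item 2.* **Step 1 (scales).** Put

$$r_t=\big\lceil(\Sigma_t/H_{0,t})^{1/2}+H^2/d\big\rceil.$$

Since $\ell H_{0,t}^2\le\Sigma_t\le H_{0,t}^3$ and $H\le d$, we have $\ell\le r_t\le3H\le D$. If $\lfloor t/2\rfloor\le u\le t$, then $H_{0,u}^2\ge H_{0,t}^2/2$, and so $r_u\le2r_t$. Define

$$I_m=\{i\in[d]:6mD\le i\le d+1-6mD\},\qquad R_m=1\vee\max_{0\le t\le L,\ i\in I_m}\frac{|\theta_t(i)-\mu(i)|}{r_t}.$$

For $i\in I_{m+1}$, consider the averages of $\theta_t-\mu$ over the $r_t$ consecutive coordinates ending at $i$ and over those starting at $i$. As $i$ and $t$ vary, this gives at most $4d^3$ variables $X$. Monotonicity of $\theta_t$ and Lemma 4 give

$$R_{m+1}\le1+b+\max_X|X|/r_t,\qquad|\mathbb EX|\le C\lambda^4r_t.\tag{10}$$

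**Step 2 (gradients).** We claim that on $\mathcal G$, each such $X$ satisfies

$$\|\nabla X\|^2\le C\lambda^{14}R_m\,r_t^2.\tag{11}$$

Let $\pi_s$ be the average of the corresponding $r_t$ rows of $K_{t,s}$. It is a probability vector with $\|\pi_s\|_\infty\le1/r_t$. By (3), $\|\nabla X\|^2\le\sum_{s\le t}\sigma_s^2\|\pi_s\|_\infty$.

If $t\ell^2\le\ell_0^2$, then $r_t\ge H_{0,t}/2$. Hence $\|\nabla X\|^2\le\Sigma_t/r_t\le2r_t^2$.

Otherwise $H_{0,t}\le\ell\sqrt{2t}$. For $s>t/2$, Lemma 6 with $r=r_t$ and $\alpha=2R_mr_t$ gives

$$\|\pi_s\|_\infty\le\frac{C\lambda^{14}R_m}{\ell\sqrt{t-s+1}}.$$

Since $\pi_{s-1}=\pi_sA_{s-1}$, we have $\|\pi_{s-1}\|_\infty\le\|\pi_s\|_\infty$. So this bound holds for all $0\le s\le t$, with a larger constant. Summing over $s$,

$$\|\nabla X\|^2\le C\lambda^{14}R_m\frac{\sigma_0^2+2t\sigma_1^2}{\ell\sqrt t}\le C\lambda^{14}R_m\frac{\Sigma_t}{H_{0,t}}.$$

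This proves (11). Off $\mathcal G$, we still have $\|\nabla X\|^2\le\Sigma_L\le d^3$.

**Step 3 (iteration).** Apply (F4) to the variables $X/r_t$. With (10) and (11), this gives

$$\mathbb ER_{m+1}^2\le C\lambda^{15}\,\mathbb ER_m\le C\lambda^{15}(\mathbb ER_m^2)^{1/2}.$$

Initially $\mathbb ER_0^2\le1+d^8$. So for $m=\lceil\lambda\rceil$ we have $\mathbb ER_m^2\le C\lambda^{30}$, and

$$\mathbb E\max_{i\in I_m}|\theta_L(i)-\mu(i)|^2\lesssim r_L^2\le Cd^2(S/h+h^4).\tag{12}$$

**Step 4 (the two ends).** Put $w=6mD\lesssim H$. Let $\eta$ be generation $L$ of the chain started from zero with the same noise. By (F1), $\mu(1)+\eta\le\theta_L\le\mu(d)+\eta$. By Lemma 1, $\mathbb E\|\eta\|^2\lesssim H^3$.

Suppose $w\le d/4$. Then (12) gives the bound on $\mathcal R_L$. For $i\le w$,

$$\eta(i)-bw\le\theta_L(i)-\mu(i)\le\theta_L(w)-\mu(w)+bw,$$

and a symmetric bound holds at the other end. Therefore

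$$\mathbb E\|\theta_L-\mu\|^2\lesssim dr_L^2+H^3\lesssim d^3(S/h+h^3).$$

Dividing by $d^3$ gives the bound on $\mathcal K_L$.

Suppose instead that $w>d/4$, so that $h\gtrsim1$. The inequality $|\theta_L-\mu|\le|\eta|+bd$ and (8) show that both risks are $\lesssim1$. This again gives (2). □

## D Proof of Corollary 1

*Proof.* Since $n\le d^{3/2}$, we have $L\le d^{6/5}$. Hölder's inequality gives

$$h^2\le(L+1)^{1/3}S^{2/3},\qquad h^2\le S^{5/6}(nB)^{1/6}.$$

With $S\ge1/n$, these imply $S/h\ge n^{-2/3}(L+1)^{-1/6}$ and $S/h\ge n^{-2/3}B^{-1/12}$. Item 1 follows from Theorem 2.

The schedule in item 2 has $N_1\le d^{17/10}$, $S=2/n$ and $h^2=n^{-2/3}(1+L^{1/3})\le1$. Hence (2) applies, with $S/h\le2n^{-2/3}L^{-1/6}$. The term $h^4\le4n^{-4/3}L^{2/3}$ is at most of this order when $L\le n^{4/5}$. The same holds for $h^3\le3n^{-1}L^{1/2}$ when $L\le n^{1/2}$. □

## E Proof of Theorem 3

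*Proof.* We couple the density chain to a Gaussian chain with $d=n$. Put $\delta=(L/n)^{1/3}$, so that $\sum_tn_t^{-1/2}\le2\delta^{3/2}$ and $\sum_tn_t^{-1}\le2\delta^3$.

Let $F_t$ now be the distribution function of $p_t$. Let $W_t$ be the left-continuous empirical distribution function of sample $t$, minus $F_{t-1}$. Then $F_t$ is the greatest convex minorant of $F_{t-1}+W_t$, and the two agree at its finitely many knots. So (4), (5) and the dual walk carry over, for finitely supported martingales in $[0,1]$.

**Step 1 (coarse locality).** A convex distribution function on $[0,1]$ satisfies $|F(y)-F(x)|\le8|y-x|$ whenever $x\le7/8$. Apply Bernstein's inequality conditionally on $F_{t-1}$, with a union bound over its quantiles of order $k/n_t$. W.h.p.,

$$|W_t(y)-W_t(x)|\lesssim\sqrt{|y-x|/n_t}+1/n_t\qquad(t\le L,\ x\le7/8,\ y\in[0,1]).\tag{13}$$

Every dual walk on $[0,t]$ from $x\le7/8$ therefore has

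$$\tfrac a2V\le\mathsf{Cost}\le\mathsf{Gain}\lesssim\delta^{3/2}V^{1/4}+\delta^3.$$

Hence $V\lesssim\delta^2$ and $\mathsf{Gain}\lesssim\delta^2$. A block that meets $[0,3/4]$ has midpoint at most $7/8$, so its length is $\lesssim\delta$.

The stopping argument of Lemma 3 now gives a deterministic interval $\mathcal U\subset[1/4,3/4]$, centered at $x_0$ and of length $\lesssim\delta$, with the following property. A dual walk started within $\delta$ of $x_0$ leaves $\mathcal U$ with probability at most $n^{-100}$. We may enlarge $\mathcal U$ by any fixed power of $\log n$. By (5), (13) and Taylor's theorem,

$$|F_t(y)-F_t(x_0)-f(x_0)(y-x_0)|\lesssim\delta^2\qquad(y\in\mathcal U,\ -1\le t\le L).\tag{14}$$

**Step 2 (coupling the noise).** Generate sample $t$ as $F_{t-1}^{-1}\big((\xi+F_{t-1}(x_0)-\tfrac12)\bmod1\big)$, using fresh uniform variables $\xi$. Let $E_t$ be their centered, left-continuous empirical distribution function. For $y\in\mathcal U$,

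$$W_t(y)-W_t(x_0)=E_t\big(\tfrac12+F_{t-1}(y)-F_{t-1}(x_0)\big)-E_t(\tfrac12).$$

By Komlós et al. (1975), there are independent Brownian motions $\beta_t$ such that, w.h.p.,

$$\sup_{0\le u\le1}\big|E_t(u)-n_t^{-1/2}(\beta_t(u)-u\beta_t(1))\big|\le C\log n/n_t\qquad(t\le L).$$

Extend each $\beta_t$ to a two-sided Brownian motion. Sample $n_t^{-1/2}\beta_t(\frac12+f(x_0)(y-x_0))$ at $y=i/n$, interpolate linearly, and subtract the value at $0$. Call the result $\tilde W_t$. By (14) and the Brownian modulus of continuity, w.h.p. the oscillation of $W_t-\tilde W_t$ on $\mathcal U$ is $\lesssim\delta n_t^{-1/2}$. These oscillations sum to $\lesssim\delta^{5/2}$.

**Step 3 (comparison).** Let $\tilde F_{-1}$ vanish at $0$ and have slope $f(i/n)$ on $((i-1)/n,i/n)$. It is within $b/n$ of $F_{-1}$. Let $\tilde F_t$ be the greatest convex minorant of $\tilde F_{t-1}+\tilde W_t$, and let $\tilde\theta_t$ be its vector of slopes. Then $\tilde\theta_t/\sqrt{f(x_0)}$ is the chain (1) with $d=n$, $N_0=1$, $N_1=\dots=N_L=L$ and truth $f/\sqrt{f(x_0)}$. Since $a/3\le f(x_0)\le3$, Corollary 1 and Lemma 3 apply to it.

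This chain has $h\le2\delta$. After the enlargement in Step 1, its dual walks started within $\delta$ of $x_0$ also leave $\mathcal U$ with probability at most $n^{-100}$. For a start between two grid points, this holds because the subsequent path is a mixture of the paths from those two points.

Use each chain's dual walk in the other chain's inequality (4). The functions involved are w.h.p. $\lesssim1$, so paths that leave $\mathcal U$ contribute negligibly. It follows that $F_L-\tilde F_L$ has oscillation $\lesssim\delta^{5/2}$ on $[x_0-\delta,x_0+\delta]$.

Put $r=n^{-1/3}L^{-1/12}\le\delta$. The condition $L\le n^{1/6}$ is equivalent to $\delta^{5/2}\le r^2$. By convexity, $p_L(x_0)$ lies between the difference quotients of $F_L$ on $[x_0-r,x_0]$ and on $[x_0,x_0+r]$. Thus, w.h.p.,

$$|p_L(x_0)-f(x_0)|\lesssim r+\max_{n/4\le i\le3n/4}|\tilde\theta_L(i)-f(i/n)|.$$

On the remaining event, $0\le p_L(x_0)\le3$. Squaring, taking expectations and applying Corollary 1 completes the proof. □
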